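# A Short Proof of Universal Prediction of Selected Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore, Hutter and Gavane showed that normalised Solomonoff induction learns every recursive sub-pattern of an arbitrary sequence. We prove this by writing down one semimeasure and applying universal dominance to it. The proof needs no complexity theory, games or auxiliary lemmas, and it covers both versions of their theorem. A refinement bounds the cumulative error linearly in the complexity of the pattern. We also show that the theorem does not extend to arbitrary partial recursive predictors.

**Contents.** 1 Introduction · 2 Notation and Definitions · 3 $\mathbf M_{norm}$ Learns Selected Bits · 4 $\mathbf M_{norm}$ Learns Quickly · 5 $\mathbf M_{norm}$ Fails on Partial Predictors · 6 Discussion · A Table of Notation

## 1 Introduction

A sequence predictor reads bits one at a time and assigns a probability to the next. Solomonoff's predictor [Sol64] is built from the probability $\mathbf M(x)$ that a universal machine fed with coin flips prints something beginning with $x$. If the data come from a computable measure, its predictions almost surely converge to the true ones [Sol78].

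Often only part of the data follows a rule. In the sequence

$$011\ \ 000\ \ 110\ \ 101\ \ 110\ \ 110\ \ 000\ \ 011\ \cdots$$

every third bit is the parity of the two before it, while the other bits may be supplied by an adversary. Online classification has the same form, with arbitrary inputs followed by computable labels. Lattimore, Hutter and Gavane [LHG11, Theorems 10 and 11] proved that the normalised predictor $\mathbf M_{norm}$ learns the bits fixed by any such rule.

Their proof converts monotone programs into prefix programs, in order to compare $\mathbf M$ with the discrete universal semi-distribution $\mathbf m$. It then invokes an unpublished theorem of Lempp, Miller, Ng and Turetsky [LMNT10], that $\mathbf m/\mathbf M$ tends to zero along every sequence. Bauwens and Kuznetsov [BK26] gave a complete proof for total rules, with error bounds, by constructing a winning strategy in a game of Andreev and Kumok [AK14]. Hou [Hou26] reports that a library of Milovanov contains a sharper bound on the squared error.

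The proof given here is direct. Call a selected position bad if the wrong bit has more than a fixed fraction of the weight of the right bit. The wrong bits have total weight at most one, which is enough to pay for an extra copy of all programs that pass through each bad position. A string with $N$ bad positions then has every one of its programs counted $N$ times. Since $\mathbf M$ is universal, $N$ must be bounded.

Section 3 contains the whole proof. Sections 4 and 5 give further results and are not needed for it.

## 2 Notation and Definitions

We mostly follow the notation of [LHG11]. For background see [LV08].

**Strings.** Let $\mathcal B=\{0,1\}$. The sets of finite and infinite binary strings are $\mathcal B^*$ and $\mathcal B^\infty$. We write $\epsilon$ for the empty string, $\ell(x)$ for the length of $x$, $x_{<n}$ for its first $n-1$ bits, and $\neg b$ for $1-b$. The prefix and proper prefix relations are $\sqsubseteq$ and $\sqsubset$. The fair coin measure on $\mathcal B^\infty$ is $\lambda$.

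**Algorithmic probability.** We regard $\mathbf M$ as the measure of a set of input tapes.

**Definition 1 (Semimeasures).** A *semimeasure* is a function $\nu:\mathcal B^*\to[0,\infty)$ with $\nu(\epsilon)\le1$ and $\nu(y0)+\nu(y1)\le\nu(y)$ for all $y$. It is *enumerable* if $\nu(y)$ is the limit of a non-decreasing sequence of rationals computable from $y$.

**Definition 2 (Universal Semimeasure).** A *monotone machine* is a recursively enumerable set of program/output pairs $(p,z)$ in which $\sqsubseteq$-comparable programs have $\sqsubseteq$-comparable outputs. Fix a universal monotone machine $U$ and let

$$A(y):=\{\alpha\in\mathcal B^\infty:\ p\sqsubset\alpha\text{ and }y\sqsubseteq z\text{ for some }(p,z)\in U\},\qquad \mathbf M(y):=\lambda(A(y)).$$

Define $A_t(y)$ and $\mathbf M_t(y)$ in the same way from the first $t$ pairs enumerated into $U$.

Thus $\mathbf M(y)$ is the usual sum of $2^{-\ell(p)}$ over the minimal programs for $y$. The sets $A(y0)$ and $A(y1)$ are disjoint subsets of $A(y)$, and likewise for $A_t$. Each $A_t(y)$ is a finite union of cylinders computable from $t$ and $y$, and these sets increase to $A(y)$.

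**Definition 3 (Normalisation).**

$$\mathbf M_{norm}(b\mid x):=\frac{\mathbf M(xb)}{\mathbf M(x0)+\mathbf M(x1)}.$$

**Definition 4 (Predictors).** A *predictor* is a partial recursive function $f:\mathcal B^*\to\mathcal B\cup\{\epsilon\}$, where the value $\epsilon$ means that $f$ abstains. A finite or infinite string $x$ *obeys* $f$ if, at every position $n$ of $x$, the value $f(x_{<n})$ is defined and equals $x_n$ or $\epsilon$.

The only result we import is the universality of $\mathbf M$ [ZL70, LV08].

**Theorem 5 (Dominance).** *For each enumerable semimeasure $\nu$ there is a constant $c$ such that $\nu(y)\le c\,\mathbf M(y)$ for all $y\in\mathcal B^*$.*

Taking $\nu(y)=2^{-\ell(y)}$ shows that $\mathbf M$ is everywhere positive.

## 3 $\mathbf M_{norm}$ Learns Selected Bits

**Theorem 6 (Lattimore, Hutter and Gavane).** *Let $\omega\in\mathcal B^\infty$ obey a predictor $f$, and suppose the positions $n$ with $f(\omega_{<n})\ne\epsilon$ form an infinite sequence $n_1<n_2<\cdots$. Then*

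$$\lim_{i\to\infty}\mathbf M_{norm}(\omega_{n_i}\mid\omega_{<n_i})=1.$$

For total $f$ this is the main theorem of [LHG11], their Theorem 10. As stated it is their stronger Theorem 11, since $f$ need only halt on prefixes of $\omega$.

We cannot compute which positions are bad, so at every selected position we copy programs until a budget runs out. At a bad position it never runs out.

*Proof.* Let $S$ be the recursively enumerable set of finite strings $x$ that obey $f$ and have $f(x)\in\mathcal B$. For $x\in S$ put $x^+:=xf(x)$ and $x^-:=x\neg f(x)$. The string $x^-$ does not obey $f$, but all its proper prefixes do. The strings $x^-$ are therefore pairwise incomparable, so the sets $A(x^-)$ are disjoint and

$$\sum_{x\in S}\mathbf M(x^-)\le1.\tag{1}$$

Fix an integer $k\ge1$ and define

$$V_x:=\bigcup_{t\,:\ \mathbf M_t(x^+)<k\mathbf M(x^-)}A_t(x^+),\qquad\qquad \nu(y):=\frac1k\sum_{x\in S}\lambda\big(V_x\cap A(y)\big).\tag{2}$$

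The union is nested, so $\lambda(V_x)\le k\mathbf M(x^-)$, and (1) gives $\nu(\epsilon)\le1$. Each summand is a semimeasure in $y$, so $\nu$ is a semimeasure. It is enumerable because $S$, the cylinders of $A(y)$ and the cylinders of $V_x$ can all be enumerated uniformly. For $V_x$, note that $t$ qualifies exactly when $\mathbf M_t(x^+)<k\mathbf M_s(x^-)$ for some $s$. By dominance, $\nu\le c\,\mathbf M$ for some $c$.

Call $x\in S$ *bad* if $\mathbf M(x^+)<k\mathbf M(x^-)$. For bad $x$ every $t$ qualifies, so $V_x=A(x^+)$. Suppose $\omega$ has $N$ bad prefixes, and take $y\sqsubset\omega$ longer than all of them. Each of them satisfies $x^+\sqsubseteq y$, and hence $V_x\supseteq A(y)$. Therefore

$$\frac Nk\,\mathbf M(y)\ \le\ \nu(y)\ \le\ c\,\mathbf M(y),\tag{3}$$

and so $N\le ck$. Thus for all but finitely many $i$ the string $\omega_{<n_i}\in S$ is not bad, which means that $\mathbf M_{norm}(\omega_{n_i}\mid\omega_{<n_i})\ge k/(k+1)$. Since $k$ was arbitrary, the theorem follows. ∎

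The use of first mistakes in (1) comes from [LHG11]. Counting the prefixes at which a ratio exceeds a threshold appears in [BK26, Lemma 3.2]. Stopping an enumeration at a measure budget is the classical device behind universal randomness tests [ML66]. The step we add is to apply that device to the input tapes of $U$, so that $\mathbf M(y)$ appears on both sides of (3).

## 4 $\mathbf M_{norm}$ Learns Quickly

Let $K$ denote prefix complexity, and let $K(f)$ be the least complexity of an index for $f$. We use only that $2^{-K}$ is enumerable and sums to at most one.

**Theorem 7.** *There is a constant $d$ such that for all $f$ and $\omega$ as in Theorem 6 and all rational $\gamma\in(1,2]$, the errors $e_i:=1-\mathbf M_{norm}(\omega_{n_i}\mid\omega_{<n_i})$ satisfy*

$$\sum_{i=1}^\infty e_i^\gamma\ \le\ \frac{K(f)+K(\gamma)+d}{\gamma-1}.$$

The bound in [BK26, Theorem 1.1] is exponential in the length of a program for the rule, and that paper asks whether a polynomial bound holds. For $\gamma=2$, a bound of the form above is attributed to Milovanov's library in [Hou26].

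The idea is to let the gains at successive positions multiply, and to average over the threshold $k$. The proof requires one lemma. For bounded non-negative sequences $a=(a_t)$ and $g=(g_t)$, let $\langle a,g\rangle$ be the area of $\bigcup_t[0,a_t)\times[0,g_t)$. Slicing in either direction, with $\sup\emptyset=0$, gives

$$\langle a,g\rangle=\int_0^\infty\sup\{a_t:g_t>s\}\,ds=\int_0^\infty\sup\{g_t:a_t>u\}\,du.\tag{4}$$

**Lemma 8.** *Let $a,b,g$ be bounded non-negative sequences, with $a$ and $b$ non-decreasing. Put $q_t:=(\gamma-1)\big(a_t/(a_t+b_t)\big)^\gamma$, or $q_t:=0$ if $a_t=0$. Then, with operations taken termwise,*

$$\langle b,g(1+q)\rangle\le\langle a,g\rangle+\langle b,g\rangle=\langle a+b,g\rangle.$$

*Proof.* Since $a$ and $b$ are non-decreasing, $\sup(a_t+b_t)=\sup a_t+\sup b_t$ over any set of indices. The first integral in (4) now gives the equality. The second gives $\langle b,g(1+q)\rangle\le\langle b,g\rangle+\langle b,gq\rangle$, so it remains to show that $\langle b,gq\rangle\le\langle a,g\rangle$.

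Let $G(u):=\sup\{g_t:a_t>u\}$ and $w(k):=\gamma(\gamma-1)(1+k)^{-\gamma-1}$, so that $\int_0^\infty kw(k)\,dk=1$. Suppose $b_t>u$ and $a_t>0$. For real $k>b_t/a_t$ we have $a_t>u/k$, and hence $g_t\le G(u/k)$. Therefore

$$g_tq_t=g_t\int_{b_t/a_t}^\infty w(k)\,dk\le\int_0^\infty G(u/k)\,w(k)\,dk.$$

The same bound on $g_tq_t$ is trivial if $a_t=0$. Taking the supremum over $t$ with $b_t>u$ and integrating over $u$ gives $\langle b,gq\rangle\le\langle a,g\rangle\int_0^\infty kw(k)\,dk=\langle a,g\rangle$. ∎

*Proof of Theorem 7.* For $x\in S$, let $q_t(x)$ be as in Lemma 8 with $a_t=\mathbf M_t(x^-)$ and $b_t=\mathbf M_t(x^+)$. If $y$ obeys $f$, put

$$g_t(y):=\prod_{x\in S,\ x\sqsubset y}\big(1+q_t(x)\big),\qquad \rho(y):=\big\langle(\mathbf M_t(y))_t,\ (g_t(y))_t\big\rangle.$$

Otherwise put $\rho(y):=0$. Once $y$ is seen to obey $f$, we know which of its proper prefixes lie in $S$ and can compute the sides of each rectangle. So $\rho$ is enumerable, uniformly in $\gamma$ and an index for $f$.

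We have $\rho(\epsilon)=\mathbf M(\epsilon)\le1$. To check that $\rho(x0)+\rho(x1)\le\rho(x)$, we use $\mathbf M_t(x0)+\mathbf M_t(x1)\le\mathbf M_t(x)$ and distinguish three cases.

1. If $x$ obeys $f$ and $f(x)=\epsilon$, then $g_t(x0)=g_t(x1)=g_t(x)$, and the equality in Lemma 8 applies.
2. If $x\in S$, then $\rho(x^-)=0$ and $g_t(x^+)=g_t(x)(1+q_t(x))$, so Lemma 8 gives $\rho(x^+)\le\rho(x)$.
3. Otherwise neither $x0$ nor $x1$ obeys $f$, and both have value zero.

Thus $\rho$ is a semimeasure for every predictor. Mix these semimeasures over all predictor indices $j$ and all $\gamma$, with weights $2^{-K(j)-K(\gamma)}$, and let $2^d$ be a dominance constant for the mixture. For $y\sqsubset\omega$,

$$\mathbf M(y)\prod_{i\,:\,n_i\le\ell(y)}\big(1+(\gamma-1)e_i^\gamma\big)=\lim_{t\to\infty}\mathbf M_t(y)g_t(y)\le\rho(y)\le2^{K(f)+K(\gamma)+d}\,\mathbf M(y),$$

where the first inequality holds because each rectangle lies in the union. Cancel $\mathbf M(y)$, take logarithms, use $\log_2(1+z)\ge z$ on $[0,1]$, and let $\ell(y)\to\infty$. ∎

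## 5 $\mathbf M_{norm}$ Fails on Partial Predictors

The third open question of [LHG11] asks whether $f$ may abstain by running forever. As its authors suspected, it may not.

**Theorem 9.** *There are a predictor $f$ and a sequence $\omega$ such that $f(\omega_{<n})=\omega_n$ whenever $f(\omega_{<n})$ is defined, this happens at infinitely many positions $n_1<n_2<\cdots$, and*

$$\lim_{i\to\infty}\mathbf M_{norm}(\omega_{n_i}\mid\omega_{<n_i})=0.$$

*Proof.* Every finite string is uniquely of the form $x0^j$, where $x$ is empty or ends in $1$. With $N:=8^{\ell(x)}$, set $f(x0^j):=1$ if

$$j\le N\quad\text{and}\quad\mathbf M(x0^r1)>1/N\ \text{ for all }r\text{ with }j<r\le N,$$

and leave it undefined otherwise. The condition is recursively enumerable, so $f$ is a predictor.

The condition holds for $j=N$. It fails for $j=0$, since $N$ incomparable strings cannot all have weight above $1/N$. Let $j(x)\ge1$ be the least $j$ for which it holds. By minimality, $\mathbf M(x0^{j(x)}1)\le8^{-\ell(x)}$.

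Let $\omega$ be the limit of the strings $x^1:=\epsilon$ and $x^{i+1}:=x^i0^{j(x^i)}1$. The prefixes of $\omega$ on which $f$ is defined are exactly the strings $x^i0^{j(x^i)}$, and $f$ is correct on each.

Finally, apply dominance to the measure that chooses $x\in\mathcal B^*$ with probability $2^{-2\ell(x)-1}$ and outputs $x000\cdots$. This gives a constant $c$ with $4^{-\ell(x)}\le c\,\mathbf M(x0^j)$ for all $x$ and $j$. Hence for $x=x^i$,

$$\mathbf M_{norm}(1\mid x0^{j(x)})\le\frac{\mathbf M(x0^{j(x)}1)}{\mathbf M(x0^{j(x)+1})}\le c\,2^{-\ell(x)},$$

which tends to zero as $i\to\infty$. ∎

## 6 Discussion

**Summary.** Theorem 6 follows from one application of dominance to the semimeasure (2). Compared with [LHG11], the proof dispenses with the prefix machine construction, the coding theorem and the unpublished result [LMNT10].

The proof in [BK26] translates the problem into a game, reduces that to a second game, verifies a greedy strategy by an invariant, and combines strategies for infinitely many thresholds (their Lemmas 2.1, 2.5, 3.2 and 3.1). None of these steps is needed in Section 3, and the saving does not come merely from omitting the rate. Their threshold refers to the semimeasure under construction, so the strategy must respond to its own earlier moves, and the dominance constant must be controlled across thresholds. Our threshold refers only to $\mathbf M$. This makes $\nu$ an explicit sum and lets $c$ depend on $k$ in any way.

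We have not seen the note [LMNT10], and we know Milovanov's bound only through [Hou26]. Our comparison is therefore with the proofs in [LHG11] and [BK26].

**Consequences.** The theorem of [LMNT10] has the same short proof. In (2), replace $S$ by $\mathcal B^*$, $x^+$ by $x$, and $\mathbf M(x^-)$ by $\mathbf m(x)$, which is also enumerable and sums to at most one. Then (3) shows that every $\omega$ has only finitely many prefixes with $\mathbf M(x)<k\,\mathbf m(x)$. Hence $\mathbf m(\omega_{<n})/\mathbf M(\omega_{<n})\to0$.

Theorem 7 also bounds the absolute error. For $N\ge4$, take $\gamma=1+1/\lceil\log_2N\rceil$. Then $e_i\le1/N+2e_i^\gamma$ and $K(\gamma)=O(\log\log N)$, so

$$\sum_{i\le N}e_i=O\big((K(f)+\log\log N)\log N\big).$$

For a fixed rule this is nearly optimal. By [BK26, Theorem 1.2], the sum can be $\Omega(\log N/\log\log N)$ for infinitely many $N$.

**Open Questions.**

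1. What is the exact worst-case growth of $\sum_{i\le N}e_i$?
2. Does Theorem 6 extend to selected bits drawn from a computable distribution, as asked in [LHG11]? Kusum [Kus26] answers the analogous question for induction with reflective oracles. Our argument does not apply directly, because (1) relies on one mistake eliminating a program.

## References

[AK14] M. Andreev and A. Kumok. The sum $2^{KA(x)-KP(x)}$ over all prefixes $x$ of some binary sequence can be infinite. arXiv:1401.1467, 2014.

[BK26] B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

[Hou26] F. Hou. Prompt length and computability in Solomonoff prediction over a finite horizon. arXiv:2612.26171, 2026.

[Kus26] D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.

[LHG11] T. Lattimore, M. Hutter and V. Gavane. Universal prediction of selected bits. In *Algorithmic Learning Theory*, LNCS 6925, pages 262–276, 2011. arXiv:1107.5531.

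[LMNT10] S. Lempp, J. Miller, S. Ng and D. Turetsky. Complexity inequality. Unpublished, 2010. Stated as Theorem 9 of [LHG11].

[LV08] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 3rd edition, 2008.

[ML66] P. Martin-Löf. The definition of random sequences. *Information and Control*, 9:602–619, 1966.

[Sol64] R. Solomonoff. A formal theory of inductive inference, Parts I and II. *Information and Control*, 7:1–22 and 224–254, 1964.

[Sol78] R. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24(4):422–432, 1978.

[ZL70] A. K. Zvonkin and L. A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Mathematical Surveys*, 25(6):83–124, 1970.

## A Table of Notation

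| Symbol | Description |
|---|---|
| $\lambda$ | Fair coin measure on input tapes |
| $A(y)$, $A_t(y)$ | Tapes whose output extends $y$, eventually or by stage $t$ |
| $\mathbf M(y)$, $\mathbf M_t(y)$ | The measures of $A(y)$ and $A_t(y)$ |
| $\mathbf M_{norm}$ | Solomonoff's normalised predictor |
| $\mathbf m$, $K$ | Discrete universal semi-distribution and prefix complexity |
| $S$ | Strings that obey $f$ and on which $f$ predicts a bit |
| $x^+$, $x^-$ | $x$ followed by the predicted bit, or by its negation |
| $V_x$ | The part of $A(x^+)$ enumerated within the budget $k\mathbf M(x^-)$ |
| $e_i$ | Probability given to the wrong bit at the $i$th selected position |
| $\langle a,g\rangle$ | Area of the union of the rectangles $[0,a_t)\times[0,g_t)$ |
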